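\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\usepackage{float}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title{A Short Proof of the Optimal Ergodic Convergence Rate of the Relaxed Proximal Point Algorithm for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Gu and Yang: for monotone variational inequalities, the proximal point algorithm with relaxation parameter $\lambda\in(0,2)$ has worst case ergodic rate exactly $\frac{1}{2(\lambda N+2)}$. The classical analysis telescopes the squared distance from the iterates to the test point and obtains a larger constant. We measure the distance to another point, which lies on the segment between the test point and the initial point. The optimal constant then comes directly out of the telescoping sum, with no further estimate. A constant mapping on a ray attains the bound in every dimension and for every proximal matrix.
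\end{abstract}

\section{Introduction}

The \emph{Proximal Point Algorithm} (PPA) originates in the work of Moreau \cite{Mor65}, Martinet \cite{Mar70} and Rockafellar \cite{Roc76}. For monotone variational inequalities, the averaged iterates of PPA and of its relaxed version converge at the rate $O(1/N)$, see, e.g., \cite{HY12,LY13,GHY14}. With relaxation parameter $\lambda$, the classical telescoping argument gives the factor $\frac{1}{2\lambda(N+1)}$.

Guided by the performance estimation method \cite{DT14,THG17}, Gu and Yang \cite{GY19,GY24} showed that the exact factor is $\frac{1}{2(\lambda N+2)}$. The proof in \cite{GY19} first carries out the classical argument and then solves a separate minimization problem for the terms that this argument discards. Nguyen et al.~\cite{NSJM25} obtained a related tight ergodic bound for unrelaxed Douglas--Rachford splitting, through an identity that couples all the iterations. For nonergodic measures, tight bounds for the relaxed PPA in convex minimization are given in \cite{WMYZ24}, and potential function proofs for the unrelaxed PPA in \cite{BUGDT26,YSNYM26}.

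This paper derives the theorem of Gu and Yang from a single one-step inequality. The only change to the classical argument is the point from which distances are measured: we use the point at which a worst case run would end. Auxiliary reference points were used earlier by Zamani and Glineur \cite{ZG23} to find exact last-iterate rates of subgradient methods. Their reference point changes at each iteration, whereas ours stays fixed throughout the run and does not depend on the mapping.
Section~2 states the algorithm and defines its worst case rate. Section~3 gives the lower bound, Section~4 proves the matching upper bound and compares the proof with earlier ones, and Section~5 concludes.

\section{The relaxed PPA and its worst case rate}

Let $\Omega\subseteq\mathbb{R}^n$ be nonempty, closed and convex. Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuous and monotone, so that $(u-v)^T(F(u)-F(v))\geq0$ for all $u,v$. The variational inequality problem asks for a point $w^*\in\Omega$ with
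\[
(w-w^*)^TF(w^*)\geq 0,\quad\forall w\in\Omega.
\]
Throughout, $H$ is a symmetric positive definite $n\times n$ matrix, $\langle u,v\rangle_H=u^THv$ and $\|u\|_H^2=\langle u,u\rangle_H$. The \emph{Relaxed PPA} (RPPA) with parameter $\lambda\in(0,2)$ starts from an arbitrary $w_0\in\mathbb{R}^n$ and repeats the two steps of Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Iteration $k$ of the RPPA}
\label{alg}
\smallskip
\textbf{PPA step:} find $\tilde w_k\in\Omega$ such that
\begin{equation}\label{prox}
(w-\tilde w_k)^T\bigl[F(\tilde w_k)+H(\tilde w_k-w_k)\bigr]\geq0,\quad\forall w\in\Omega.
\end{equation}
\textbf{Relaxation step:} set
\begin{equation}\label{relax}
w_{k+1}=w_k+\lambda(\tilde w_k-w_k).
\end{equation}
\end{algorithm}

\noindent The point $\tilde w_k$ exists and is unique, because a variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution \cite{FP03}.

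For an integer $N>0$, the output is the average $\bar w_N=\frac1{N+1}\sum_{k=0}^N\tilde w_k$. Its error against a test point $w\in\Omega$ is $(\bar w_N-w)^TF(w)$. As in \cite{GY19}, the worst case rate is
\[
\varepsilon^*(N)=\sup_{F,\,\Omega,\,w_0,\,w}\ \frac{(\bar w_N-w)^TF(w)}{\|w-w_0\|_H^2},
\]
where $F$ and $\Omega$ are as above, $w_0\in\mathbb{R}^n$ and $w\in\Omega\setminus\{w_0\}$.

\section{A lower bound for \texorpdfstring{$\varepsilon^*(N)$}{the worst case rate}}\label{sec:lower}

In the one-dimensional example of \cite[Section~4]{GY19}, the mapping has three pieces, but the iterates stay in a piece where it is constant. We keep only that piece. Similar examples for convex minimization appear in \cite{THG17,WMYZ24}.

Choose $c\in\mathbb{R}^n$ with $\|c\|_H=1$, and let
\[
F\equiv Hc,\qquad \Omega=\{tc: t\geq0\},\qquad w_0=(\lambda N+2)c.
\]
The point $w_k-c$ makes the bracket in \eqref{prox} vanish, so it equals $\tilde w_k$ whenever it lies in $\Omega$. In that case $w_{k+1}=w_k-\lambda c$. By induction, $\tilde w_k=(\lambda(N-k)+1)c$ for $0\leq k\leq N$, and hence $\bar w_N=\frac12(\lambda N+2)c$. The test point $w=0$, which also solves the variational inequality, gives
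\begin{equation}\label{lower}
\varepsilon^*(N)\geq\frac{\frac12(\lambda N+2)}{(\lambda N+2)^2}=\frac1{2(\lambda N+2)}.
\end{equation}
This run ends at $w_{N+1}=w+(2-\lambda)c$, slightly short of the test point. We take this as the reference point in the next section.

\section{Optimal ergodic sublinear convergence rate}

The following is the main result of Gu and Yang \cite[Theorem~5.1]{GY19}, together with its optimality.

\begin{theorem}\label{main}
Let $\lambda\in(0,2)$, and run the RPPA \eqref{prox}--\eqref{relax} from any $w_0\in\mathbb{R}^n$ with any symmetric positive definite $H$. For every integer $N>0$ and every $w\in\Omega$,
\begin{equation}\label{bound}
(\bar w_N-w)^TF(w)\leq\frac{\|w-w_0\|_H^2}{2(\lambda N+2)}.
\end{equation}
The constant is best possible, that is, $\varepsilon^*(N)=\frac1{2(\lambda N+2)}$.
\end{theorem}

\begin{proof}
Put
\[
r_k=w_k-\tilde w_k,\qquad c=\frac{w_0-w}{\lambda N+2},\qquad z=w+(2-\lambda)c.
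\]
Monotonicity and \eqref{prox} give
\begin{equation}\label{mono}
(\tilde w_k-w)^TF(w)\leq(\tilde w_k-w)^TF(\tilde w_k)\leq\langle\tilde w_k-w,r_k\rangle_H.
\end{equation}
Since $w_{k+1}=w_k-\lambda r_k$ and $w_k-z=(\tilde w_k-w)+r_k-(2-\lambda)c$, we have
\begin{align}
\notag
\frac{\|w_k-z\|_H^2-\|w_{k+1}-z\|_H^2}{\lambda}
&=2\langle w_k-z,r_k\rangle_H-\lambda\|r_k\|_H^2\\
\notag
&=2\langle\tilde w_k-w,r_k\rangle_H+(2-\lambda)\bigl(\|r_k\|_H^2-2\langle c,r_k\rangle_H\bigr)\\
\label{step}
&\geq2(\tilde w_k-w)^TF(w)-(2-\lambda)\|c\|_H^2,
\end{align}
where the last line uses \eqref{mono} and $(2-\lambda)\|r_k-c\|_H^2\geq0$. Average \eqref{step} over $k=0,\ldots,N$. The left side telescopes, and $w_0-z=\lambda(N+1)c$, so
\[
2(\bar w_N-w)^TF(w)\leq\frac{\|w_0-z\|_H^2}{\lambda(N+1)}+(2-\lambda)\|c\|_H^2
=(\lambda N+2)\|c\|_H^2=\frac{\|w-w_0\|_H^2}{\lambda N+2}.
\]
This is \eqref{bound}. Optimality follows from \eqref{lower}.
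\end{proof}

To compare with earlier proofs, note that \eqref{step} holds for any vector $c$, as long as $z=w+(2-\lambda)c$. The choice $c=0$ is the classical proof of the factor $\frac1{2\lambda(N+1)}$. The optimal factor therefore takes the same number of inequalities as the classical one.

With $c=0$, the discarded squares are $\|w_{N+1}-w\|_H^2$ and the $\|r_k\|_H^2$. They are positive on the run of Section~\ref{sec:lower}, so a tight proof that starts this way must go on to bound them jointly from below. In \cite{GY19} this second stage consists of the Cauchy--Schwarz inequality, two triangle inequalities, and a minimization in two variables that splits into two cases.\footnote{The comparison refers to the arXiv text; we have not had access to the journal version \cite{GY24}. In the arXiv text, the Cauchy--Schwarz step for $N+1$ terms is printed with denominator $N$. Writing $N+1$ there and in the estimates derived from it repairs the argument and leaves the final constant unchanged.} The argument for Douglas--Rachford splitting in \cite[Proposition~3.1]{NSJM25} also treats the run as a whole. It expresses each iterate through all previous residuals, completes a square in their sum, and rearranges a double sum into squared pairwise differences.

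With our choice of $c$, the discarded squares are $\|w_{N+1}-z\|_H^2$ and the $\|r_k-c\|_H^2$. All of them vanish on the worst case run. This is why the proof needs no second stage and never compares residuals from different iterations.

\section{Concluding remarks}

Moving the reference point from $w$ to $z$ makes the classical analysis of the RPPA exact. The proof also identifies the worst case runs. Equality in \eqref{bound} forces $r_k=c$ for $0\leq k\leq N$, so the iterates must travel from $w_0$ to $z$ in equal steps, as they do in Section~\ref{sec:lower}. Finally, the proof of \eqref{bound} never divides by $N$, by $2-\lambda$ or by a norm. It thus applies unchanged to $N=0$, to $\lambda=2$, and to positive semidefinite $H$ whenever the subproblems \eqref{prox} have solutions.

\end{document}
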